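# A Short Proof of the Tracking Bound for Virtual-Power-Plant Regulation

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the tracking theorem of Dall'Anese, Guggilam, Simonetto, Chen, and Dhople for feedback regulation of virtual power plants, with the original stepsize range, rate, and error bound. One projection inequality is applied to the dual and primal steps, and the coupling terms cancel in the sum. No auxiliary lemma or saddle-point operator is needed. The proof covers the controller as stated, whose primal step uses the new multipliers; the original proof covers only simultaneous updates. Costs are assumed convex and smooth, and measurement errors and optimizer drift are assumed bounded. Two conditions implicit in the original proof are made explicit: the Lipschitz bound on the cost gradient must hold at the commanded and measured powers, and no multiplier may be frozen. Examples show that neither condition can simply be dropped.**

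*Index Terms*—Virtual power plants, optimization with feedback, primal-dual methods, time-varying optimization.

## I. Introduction

A distribution feeder acts as a *virtual power plant* when its distributed energy resources (DERs) jointly steer the power at the feeder head to a requested value. The controller of [1] does so, while regulating voltages, by taking one measurement-based dual step and one primal step per sampling period. Its main guarantee [1, Theorem 1] is that the iterates approach, at a Q-linear rate, a ball around the moving saddle point of a regularized Lagrangian. The aim of this paper is to prove that guarantee as directly as possible.

The main idea is to estimate the two steps differently. The primal step is expanded around the old error, while the dual step is paired with the new error. Both estimates then contain the same coupling term, with opposite signs. Adding them and completing a square gives the result.

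Prior analyses in this line stack the primal and dual gradients into one operator. The regularization goes back to [2], its time-varying version to [3], and measurement feedback is treated in [4], [5]. The proof in [1] needs a lemma on perturbed iterates, a lemma giving the monotonicity and Lipschitz constants of the stacked operator, and a second, perturbed operator. It then derives a one-step contraction inequality. Compared to that proof, the present one omits both lemmas and both operators.

There is also a difference in scope. The operator formulation [1, eq. (44)], like the algorithms in [4], [5], updates all variables simultaneously. The controller [1, eq. (12e)] instead uses the multipliers that have just been computed, and for it the contraction inequality [1, eq. (52)] is false (Section IV-A). The theorem survives, and I know of no earlier proof of it for this order of updates.

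Sequential updates have been studied for static problems. A short proof of linear convergence is given in [6], where coupling terms cancel in a weighted norm. Local spectral bounds and computer-aided global bounds are obtained in [7]. Relative to [6], [7], the setting here includes projections, measurement errors, and a moving optimizer. The individual tools are not new. Pairing a proximal step with the new iterate is standard in primal-dual analysis [8], and proving decrease only outside a ball is standard in input-to-state stability [9]. The contribution is their combination into one short estimate that yields the constants of [1].

Section II fixes the model, and Section III states the algorithm and the theorem. Section IV gives three examples that delimit the statement, and Section V concludes. Proofs are in the Appendix.

## II. Preliminaries

### A. Network Model

A superscript $k$ refers to the $k$th sampling instant.¹ The vector $\mathbf u$ stacks the active and reactive powers of the DERs. It is constrained to the product $\mathcal Y^k$ of their operating regions, which is nonempty, convex, and compact. The voltage magnitudes at $M$ monitored nodes and the active power at the feeder head are modeled by the affine maps

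$$\mathbf v^k(\mathbf u)=\mathbf W^k\mathbf u+\mathbf c^k,\qquad P_0^k(\mathbf u)=\langle\mathbf m^k,\mathbf u\rangle+o^k .$$

As in [1], $G$ is a constant such that $\|\mathbf W^k\|\le G$ and $\|\mathbf m^k\|\le G$ for all $k$.

¹ Norms are Euclidean for vectors and spectral for matrices, $(\mathbf x,\mathbf y)$ denotes a stacked vector, and $[t]_+:=\max\{t,0\}$.

### B. Operational Constraints

Let $h^k=1$ if a setpoint $P^k_{0,\rm set}$ must be followed within a tolerance $E^k>0$, and let $h^k=0$ otherwise. The constraints read $\mathbf g^k(\mathbf u)\le\mathbf 0$, where

$$\mathbf g^k(\mathbf u):=\begin{bmatrix}V^{\min}\mathbf 1-\mathbf v^k(\mathbf u)\\ \mathbf v^k(\mathbf u)-V^{\max}\mathbf 1\\ h^k\big(P_0^k(\mathbf u)-P^k_{0,\rm set}\big)-E^k\\ h^k\big(P^k_{0,\rm set}-P_0^k(\mathbf u)\big)-E^k\end{bmatrix}.\tag{1}$$

The Jacobian of this affine map is denoted by $\mathbf K^k$.

## III. Tracking by the Virtual Power Plant

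### A. Problem Formulation

Let $f^k$ be the sum of the DER costs. Fix $\nu,\epsilon>0$, set $F^k(\mathbf u):=f^k(\mathbf u)+\frac\nu2\|\mathbf u\|^2$, and consider

$$\max_{\mathbf d\in\mathbb R_+^{2M+2}}\ \min_{\mathbf u\in\mathcal Y^k}\ \ F^k(\mathbf u)+\langle\mathbf d,\mathbf g^k(\mathbf u)\rangle-\frac\epsilon2\|\mathbf d\|^2 .\tag{2}$$

This is problem (11) of [1]. For convex $f^k$, its objective is strongly convex in $\mathbf u$ and strongly concave in $\mathbf d$. Its unique saddle point is denoted by $\mathbf z^{*,k}=(\mathbf u^{*,k},\mathbf d^{*,k})$.

### B. Algorithm

Let $\hat{\mathbf u}^k$, $\hat{\mathbf v}^k$, and $\hat P_0^k$ be the measured DER powers, voltage magnitudes, and feeder-head power. Let $\hat{\mathbf g}^k$ be the vector (1) with $\hat{\mathbf v}^k$ and $\hat P_0^k$ in place of the model values. With stepsize $\alpha>0$, the iterates $\mathbf z^k=(\mathbf u^k,\mathbf d^k)$ are generated by

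$$\mathbf d^{k+1}=\operatorname{proj}_{\mathbb R_+^{2M+2}}\big\{\mathbf d^k+\alpha(\hat{\mathbf g}^k-\epsilon\mathbf d^k)\big\},\tag{3a}$$

$$\mathbf u^{k+1}=\operatorname{proj}_{\mathcal Y^k}\big\{\mathbf u^k-\alpha\big(\nabla F^k(\hat{\mathbf u}^k)+(\mathbf K^k)^{\mathsf T}\mathbf d^{k+1}\big)\big\}.\tag{3b}$$

For $h^k=1$, the case treated by the proof in [1], this is exactly [1, eq. (12)]. For $h^k=0$, no update of the last two multipliers is prescribed in [1]. Here they continue to follow (3a); see Section IV-C.

### C. Convergence of the Algorithm

The following are assumed for all $k$.

*Assumption 1.* The function $f^k$ is convex and continuously differentiable. Its gradient is $L$-Lipschitz on a set containing $\mathcal Y^k$, $\mathbf u^k$, and $\hat{\mathbf u}^k$. □

*Assumption 2.* $\|\mathbf u^k-\hat{\mathbf u}^k\|\le e_p$. □

*Assumption 3.* $\|\mathbf v^k(\mathbf u^k)-\hat{\mathbf v}^k\|\le e_v$ and $|P_0^k(\mathbf u^k)-\hat P_0^k|\le e_0$. □

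These correspond to Assumptions 1, 3, and 4 of [1]; the feasibility assumption of [1] is not needed. The Lipschitz bound in [1] is stated on $\mathcal Y^k$ only, but is applied at $\mathbf u^k$ and $\hat{\mathbf u}^k$ in [1, eqs. (40d), (50)]. Section IV-B shows that the theorem fails if the bound holds on $\mathcal Y^k$ alone.

Define, as in [1],

$$\eta:=\min\{\nu,\epsilon\},\qquad B:=(L+\nu+4G)^2+4(G+\epsilon)^2,$$

$$e:=\sqrt{(L+\nu)^2e_p^2+2e_v^2+2e_0^2}.$$

**Theorem 1.** *Let Assumptions 1–3 hold, let $\|\mathbf z^{*,k+1}-\mathbf z^{*,k}\|\le\sigma$ for all $k$, and let $\alpha>0$ satisfy*

$$\rho:=\sqrt{1-2\alpha\eta+\alpha^2B}<1 .$$

*Set $R:=(\alpha e+\sigma)/(1-\rho)$. Then the errors $r_k:=\|\mathbf z^k-\mathbf z^{*,k}\|$ of algorithm (3) obey*

$$r_{k+1}\le\max\{R,\ \rho\,r_k+\alpha e+\sigma\}.\tag{4}$$

*Equivalently, $[r_{k+1}-R]_+\le\rho\,[r_k-R]_+$, so the distance from $\mathbf z^k$ to the ball of radius $R$ around $\mathbf z^{*,k}$ tends to zero Q-linearly. In particular, $r_k\le R+\rho^k[r_0-R]_+$ and*

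$$\limsup_{k\to\infty}\|\mathbf z^k-\mathbf z^{*,k}\|\le\frac{\alpha e+\sigma}{1-\rho}.\tag{5}$$

□

The proof is in Appendix A. Bound (5) is [1, eq. (18)]. The equality sign printed there must be read as "$\le$", since $e$ and $\sigma$ are only upper bounds.

*Remark 1 (simultaneous updates).* If $\mathbf d^k$ replaces $\mathbf d^{k+1}$ in (3b), one obtains the iteration analyzed in [1]. Under the same hypotheses it satisfies $r_{k+1}\le\rho r_k+\alpha e+\sigma$, and hence all conclusions of Theorem 1. Appendix B verifies this, again without lemmas.

*Remark 2 (smaller constant).* Appendix A uses only $B\ge(L+\nu+2G)^2+4\epsilon^2$. Theorem 1 therefore holds for (3) with this smaller value of $B$, which enlarges the stepsize range $\alpha<2\eta/B$ whenever $G>0$.

## IV. Analytical Examples

Each example has time-invariant data, so $\sigma=0$. There is one DER with active power $P$ and zero reactive power, no voltage is monitored, and $\alpha$ is any admissible stepsize. The two multipliers are called $\lambda$ and $\zeta$.

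### A. Test Case 1

This example shows that the maximum in (4) cannot be removed. Take $f=0$, $\mathcal Y=[-3,3]$, $P_0(P)=P$, $h=1$, $P_{0,\rm set}=-2$, and $E=1$. The saddle point is

$$P^*=-\frac1{1+\nu\epsilon},\qquad\lambda^*=\frac{\nu}{1+\nu\epsilon},\qquad\zeta^*=0 .$$

Start there, so that $r_0=0$. For a small $t>0$, let the first measurements be $\hat P_0=P^*+t$ and $\hat P=P^*+t/(\alpha\nu)$, and let later ones be exact. With $L=e_v=0$, $e_0=t$, and $e_p=t/(\alpha\nu)$, one has $\alpha^2e^2=(1+2\alpha^2)t^2$.

One iteration of (3) raises $\lambda$ by $\alpha t$, leaves $\zeta$ at zero, and lowers $P$ by $(1+\alpha^2)t$. Thus

$$r_1^2=(1+3\alpha^2+\alpha^4)t^2>\alpha^2e^2 .$$

Hence $r_1>\rho r_0+\alpha e+\sigma$, contrary to [1, eq. (52)].

### B. Test Case 2

This example shows that a Lipschitz bound on $\mathcal Y^k$ alone is insufficient. Take $\mathcal Y=[0,1]$, $h=0$, $\mathbf d^0=\mathbf 0$, and

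$$f(P)=-2\nu P+C\,[P-1]_+^2 .$$

Then $\mathbf d^k=\mathbf d^*=\mathbf 0$ and $P^*=1$, and $L=0$ on $\mathcal Y$ for every $C>0$. Let the measurements be exact, except that $\hat P=1+e_p$ whenever $P=1$.

From any point of $[0,1)$, the iterates rise by at least $\alpha\nu$ per step until they reach $1$. If $C$ is large, the next step returns them to $0$. Therefore $\limsup_k r_k=1$. However, $R=\alpha\nu e_p/(1-\rho)$ does not depend on $C$ and is less than $1$ for small $e_p>0$.

### C. Test Case 3

This example shows that the multipliers cannot be frozen when $h^k=0$. Take $h=0$ at all times, exact measurements, and $\lambda^0=1$. Then $\lambda^*=0$ and $R=0$, but a frozen $\lambda$ keeps $r_k\ge1$.

The obstruction concerns only $\lambda$ and $\zeta$. While $h^k=0$, they enter no other update. On such an interval, Appendix A applies to the remaining coordinates whether or not these two are frozen.

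## V. Concluding Remarks

Under Assumptions 1–3, the tracking bound of [1] for the sequential controller (3) follows from two uses of one projection inequality. The stepsize range, rate, and radius are unchanged. As in [1], the target is the saddle point of the regularized, linearized problem (2); no claim is made about the nonconvex AC problem.

## Appendix

### A. Proof of Theorem 1

Fix $k$ and omit it from $F$, $\mathbf g$, $\mathbf K$, $\mathbf u^*$, and $\mathbf d^*$. Write

$$(\mathbf x,\mathbf y):=\mathbf z^k-\mathbf z^{*,k},\qquad(\mathbf x_+,\mathbf y_+):=\mathbf z^{k+1}-\mathbf z^{*,k},\qquad b:=\|(\mathbf x_+,\mathbf y_+)\| .$$

Since $r_{k+1}\le b+\sigma$, inequality (4) holds if $b+\sigma\le R$. Suppose otherwise, so that

$$s:=\max\{r_k,\ b+\sigma\}>R .$$

From $B\ge4\eta^2$ and $\rho<1$ we get $2\alpha\eta<1$ and $\rho\ge1-\alpha\eta$. The latter gives $e\le(1-\rho)R/\alpha\le\epsilon s$.

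Put $\boldsymbol\Delta:=\nabla F(\mathbf u^k)-\nabla F(\mathbf u^*)$, $\boldsymbol\xi:=\nabla F(\mathbf u^k)-\nabla F(\hat{\mathbf u}^k)$, and $\mathbf w:=\hat{\mathbf g}^k-\mathbf g(\mathbf u^k)$. By Assumptions 1–3, and because each model output appears twice in (1),

$$\langle\boldsymbol\Delta,\mathbf x\rangle\ge\nu\|\mathbf x\|^2,\quad\|\boldsymbol\Delta\|\le(L+\nu)\|\mathbf x\|,\quad\|\mathbf K\|\le2G,\quad\|(\boldsymbol\xi,\mathbf w)\|\le e .\tag{6}$$

If two points differ by $\boldsymbol\phi+\boldsymbol\psi$, their projections onto a closed convex set differ by a vector $\boldsymbol\delta$ with $\|\boldsymbol\delta\|^2\le\langle\boldsymbol\phi+\boldsymbol\psi,\boldsymbol\delta\rangle$. This is the firm nonexpansiveness of projections [10, Ch. 4]. As $2\langle\boldsymbol\phi,\boldsymbol\delta\rangle\le\|\boldsymbol\phi\|^2+\|\boldsymbol\delta\|^2$, it follows that

$$\|\boldsymbol\delta\|^2\le\|\boldsymbol\phi\|^2+2\langle\boldsymbol\psi,\boldsymbol\delta\rangle .\tag{7}$$

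By its optimality conditions, $\mathbf z^{*,k}$ is a fixed point of (3) with exact data. Compare each step with this fixed point, and apply (7) with

$$\begin{aligned}\boldsymbol\phi&=(1-\alpha\epsilon)\mathbf y,&\boldsymbol\psi&=\alpha(\mathbf K\mathbf x+\mathbf w)&&\text{for (3a)},\\ \boldsymbol\phi&=\mathbf x-\alpha(\boldsymbol\Delta+\mathbf K^{\mathsf T}\mathbf y_+),&\boldsymbol\psi&=\alpha\boldsymbol\xi&&\text{for (3b)}.\end{aligned}$$

Expanding $\|\boldsymbol\phi\|^2$, and using (6) and $\|\mathbf x\|,\|\mathbf y\|,\|\mathbf y_+\|\le s$, gives

$$\|\mathbf y_+\|^2\le(1-2\alpha\epsilon)\|\mathbf y\|^2+\alpha^2\epsilon^2s^2+2\alpha\langle\mathbf K\mathbf x,\mathbf y_+\rangle+2\alpha\langle\mathbf w,\mathbf y_+\rangle,$$

$$\|\mathbf x_+\|^2\le(1-2\alpha\nu)\|\mathbf x\|^2+\alpha^2(L+\nu+2G)^2s^2-2\alpha\langle\mathbf K\mathbf x,\mathbf y_+\rangle+2\alpha\langle\boldsymbol\xi,\mathbf x_+\rangle .$$

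Add these inequalities. The coupling terms cancel, the first terms total at most $(1-2\alpha\eta)s^2$, and the last terms total at most $2\alpha eb$. Completing the square with $\alpha^2e^2\le\alpha^2\epsilon^2s^2$ yields

$$(b-\alpha e)^2\le\Big(1-2\alpha\eta+\alpha^2\big[(L+\nu+2G)^2+2\epsilon^2\big]\Big)s^2\le\rho^2s^2 .$$

Therefore

$$b+\sigma\le\rho s+\alpha e+\sigma=\rho s+(1-\rho)R<s .$$

The strict inequality forces $s=r_k$, and the same line then gives $r_{k+1}\le\rho r_k+\alpha e+\sigma$. This proves (4). Subtracting $R$ from (4) and iterating gives the remaining claims. ∎

### B. Proof of Remark 1

This is the classical contraction estimate behind [1]–[5], computed directly. Keep the notation above. For simultaneous updates, the arguments of the projections differ from those at the saddle point by $\boldsymbol\phi+\alpha(\boldsymbol\xi,\mathbf w)$, where

$$\boldsymbol\phi:=(\mathbf x,\mathbf y)-\alpha\big(\boldsymbol\Delta+\mathbf K^{\mathsf T}\mathbf y,\ \epsilon\mathbf y-\mathbf K\mathbf x\big).$$

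The terms $\pm2\alpha\langle\mathbf K\mathbf x,\mathbf y\rangle$ cancel in $\|\boldsymbol\phi\|^2$, so (6) gives

$$\|\boldsymbol\phi\|^2\le\Big(1-2\alpha\eta+\alpha^2\big[(L+\nu+2G)^2+(\epsilon+2G)^2\big]\Big)r_k^2\le\rho^2r_k^2 .$$

Projections are nonexpansive, and hence $r_{k+1}\le b+\sigma\le\rho r_k+\alpha e+\sigma$. ∎
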